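# The Large-Batch Privacy of Per-Example p-Power Exponential Noise: An Exact Phase Diagram

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The p-power exponential mechanism (pEM) was proposed for private stochastic gradient descent together with an update in which every sampled example carries its own noise. Under Poisson sampling, the number of noise terms is then random and depends on the data. We determine the exact worst-case privacy of this update as the expected batch size $b$ grows, for arbitrary sequences of dimensions $d$ and shapes $0<p\le2$. When $d\ll b^2$, every fixed shape is as private as centrally added Gaussian noise. When $d\gg b^2$, every fixed shape, including the Gaussian, needs four times the variance. This loss disappears in the window $2/\ln b<pd\ll b$, and below the window privacy collapses. We identify the limit throughout the transitions and extend it to long training runs. The main tool is a sharp comparison theorem for Gaussian mixtures. It also gives the exact privacy, at every finite size, of private gradient descent that publishes a sufficiently accurate Gaussian estimate of its batch size.

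**INDEX TERMS** Differential privacy, Poisson sampling, distributed noise, Gaussian mechanism, dominating pairs.

## I. INTRODUCTION

Differentially private stochastic gradient descent (DP-SGD) samples a batch, clips its gradients and perturbs them [2]. The usual perturbation is the Gaussian mechanism (GM). Li, Ren, Zhao and Yang [1] enlarged this choice to pEM, whose density is proportional to $\exp(-\|x\|^p/\beta)$. Searching over $p\in[1,2]$, they found gains in low dimension that fade in high dimension. For a single noise vector and small $\delta$, GM has since been proved optimal as $d\to\infty$ [3].

However, the update displayed in [1, Eq. (2)] contains one independent noise vector, or *share*, for each sampled example. This update is natural in federated learning, where clients decide independently whether to participate and only the sum of their messages is observed [4]. The accountant in [1] treats the noise as one vector whose law does not depend on the batch, so it does not describe this situation.

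### A. MOTIVATION

*How private is DP-SGD when each sampled example adds its own pEM noise, and which $p$ is best?*

We compare shapes at equal mean squared noise. Sampling is Poisson, neighboring datasets differ by the addition of one record, and the adversary sees the noisy sums but not the batches.

### B. BASIC IDEA

The squared norm of the total noise estimates the batch size, with an error of variance about

$$\nu^{-2}=\frac{2b^2}{d}+\frac{4b}{pd}.$$

The first term comes from the angles between the shares, and the second from their lengths. An adversary who knows the batch size knows that the target, if present, displaced another record. If that record has the opposite gradient, the sensitivity doubles. High dimension removes the first term, while $p$ of order $1/d$ keeps the second large.

### C. CHALLENGES AND CONTRIBUTIONS

The first difficulty is that the other records can no longer be ignored. Their gradients interact with the estimated batch size, so the worst case is an optimization over all of them. The second is that the norm must be shown to carry all the information about the number of shares, uniformly over datasets. Our contributions are as follows.

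1. We find the worst-case dataset for Gaussian DP-SGD with a noisy batch size, at every finite size, under a sharp condition on the accuracy of the count (Theorem 2).
2. We classify all large-batch limits of per-example pEM with $0<p\le2$, with matching upper and lower bounds on the whole privacy curve (Theorem 3).
3. We obtain the limiting $(\varepsilon,\delta)$ guarantee under adaptive composition, for both short and long runs (Theorem 4).
4. We characterize the optimal shapes. When $d\gg b^2$, they need one quarter of the variance of GM (Theorem 5).

Sections II and III review earlier work and fix notation. Section IV gives the privacy analysis, Section V selects the shape, and Section VI evaluates the formulas. Proofs are in the Appendix.

## II. RELATED WORK

### A. PRIVACY LOSS ACCOUNTANT

The moments accountant [2] has been refined by trade-off functions [5] and dominating pairs [6]. The long-run limit of ordinary DP-SGD appears in [7], and our Theorem 4(b) follows that central limit approach.

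Schuchardt et al. [8] prove that collinear means are worst for Gaussian mixtures under distance constraints. Here the constraints are on consecutive increments, and whether opposite gradients are worst depends on a threshold. Our interpolation is of the type used for the Sudakov–Fernique inequality [9] and for entropic Kneser–Poulsen inequalities [10]. The additional ingredient is a monotone likelihood ratio between two posteriors.

### B. SENSITIVITY AND THE BATCH SIZE

The closest model is that of Mohamed, Chang and Tandon [4]. They use Gaussian shares and give a dimension-free upper bound calibrated to twice the clipping norm. Our results determine when that factor is necessary and what replaces it otherwise. Hasırcıoğlu and Gündüz [11] prevent the received power from disclosing the number of participants, by assuming that the devices know this number.

The doubling of sensitivity for a known batch size is established [12]. Feldman, McMillan and Talwar [13] study amplification with observable counts and dummy contributions. Wang et al. [14] analyze leakage caused by batch-size normalization. In our setting the normalization is public and no count is released.

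### C. NOISE DISTRIBUTION DESIGN AND OPTIMAL MECHANISM

Alternatives to GM for a single noise vector are studied in [1], [3], [15], and their reported gains are in low dimension. Infinitely divisible noise [16] is designed so that a prescribed number of shares has a prescribed sum. The threshold in our Lemma 2 is an instance of the known breakdown of the law of large numbers for sums of random exponentials [17].

## III. PRELIMINARIES

### A. MINI-BATCH SGD WITH PER-EXAMPLE NOISE

A dataset $D$ has $n$ records with clipped gradients $g_1,\dots,g_n\in\mathbb R^d$. Its neighbor $D'$ has one more record, with gradient $g$. All gradients have norm at most $\Delta$. Each record joins the batch $\mathcal B$ independently with probability $q\le1/2$, and $b=qn$ is a public constant. One iteration releases

$$S=\sum_{j\in\mathcal B}(g_j+X_j)$$

and moves the model by a public multiple of $S$. The shares $X_j$ are independent pEM vectors scaled so that $\mathbb E\|X_j\|^2=d\sigma^2/b$. We put $\mu=\Delta/\sigma$.

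Symbols $Z,Z'$ denote independent standard normal variables or vectors. For $p\le2$, a share can be written as $\sigma\sqrt{V/b}\,Z$, where $V>0$ is independent of $Z$ and has mean one (Lemma 1). Let $W_k$ be the sum of $k$ independent copies of $V$.

Let $u_1,\dots,u_n$ be a uniformly random ordering of $g_1,\dots,g_n$, and put $s_k=u_1+\dots+u_k$. For an independent $N\sim\mathrm{Bin}(n,q)$ and $i\in\{0,1\}$, define

$$K=N+i,\qquad S_i=s_N+ig+\sigma\sqrt{W_K/b}\,Z. \tag{1}$$

The *pair* of such an expression consists of its laws at $i=0$ and $i=1$. Write $(P,Q)$ for the pair of (1). The output has law $P$ on $D$ and law $(1-q)P+qQ$ on $D'$.

### B. DIFFERENTIAL PRIVACY AND DOMINATION

The *curve* of a pair $(A,B)$ is

$$H_x(B\|A)=\sup_E\{B(E)-xA(E)\},\qquad x>0.$$

A mechanism is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}\le\delta$ for neighboring inputs in both orders. Let $\delta_T(\varepsilon)$ be the least such $\delta$ for $T$ iterations, over all adaptively chosen clipped gradients for $D$ and $D'$.

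One pair *dominates* another if its curve is at least as large everywhere. We use the following standard facts [5], [6].

- Domination holds exactly when one Markov kernel maps the first pair to the second (Blackwell's theorem).
- A pointwise supremum of curves is the curve of a pair.
- If $(A,B)$ dominates every possible $(P,Q)$, then $(A^{\otimes T},((1-q)A+qB)^{\otimes T})$ dominates $T$ adaptive iterations.

Changing both laws by at most $\eta$ in total variation (TV) changes $H_x$ by at most $(1+x)\eta$.

Let $\mathcal G(m)$ be the pair of $im+Z$, and let $\mathcal G(\infty)$ be a mutually singular pair. Ordinary DP-SGD, with one central noise vector $\mathcal N(0,\sigma^2I)$, corresponds to $\mathcal G(\mu)$.

## IV. PRIVACY OF PER-EXAMPLE pEM

### A. A DIMENSION-FREE GUARANTEE

We begin with the familiar coupling for a known batch size, and show that it is tight here.

**Theorem 1.** *For all $n$, $d$ and $0<p\le2$, every $(P,Q)$ is dominated by the pair of*

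$$\big(K,\ W_K,\ 2i\mu+\sqrt{W_K/b}\,Z\big). \tag{2}$$

*If $d\to\infty$ with the other parameters fixed, the worst-case curve converges to that of $(K,\,2i\mu+\sqrt{K/b}\,Z)$.*

*Proof.* See Appendix B1.

### B. THE WORST CASE FOR A NOISY COUNT

At intermediate dimensions the batch size is only partly known. The next theorem handles this situation exactly.

**Theorem 2.** *Let $N$ have any law on $\{0,\dots,n\}$, and let $v,v_1,\dots,v_n\in\mathbb R^d$ have norm at most $\mu$. If $\nu\ge\mu$, the pair of*

$$\big(v_1+\dots+v_N+iv+Z,\ \ \nu(N+i)+Z'\big) \tag{3}$$

*is dominated by the two-dimensional pair of*

$$\big(\mu(i-N)+Z,\ \ \nu(N+i)+Z'\big). \tag{4}$$

*If $0<\nu<\mu$, this conclusion fails for $N\sim\mathrm{Bin}(n,q)$ once $b$ is large enough.*

*Proof.* See Appendix B2.

This result applies directly to ordinary DP-SGD that also publishes $|\mathcal B|+\mathcal N(0,\nu^{-2})$ with $\nu\ge\Delta/\sigma$. The constant gradients $g_j=-g$, $\|g\|=\Delta$, realize (4) at every iteration. Hence (4) gives the exact privacy of that algorithm for every $n$, $d$, $q$ and $T$.

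### C. THE PHASE DIAGRAM

Fix $\Delta$ and $\sigma$. Let $q$, $d\ge1$ and $p\in(0,2]$ depend arbitrarily on $n$, with $b\to\infty$. With $\Phi$ the standard normal distribution function, define

$$\nu_n=\Big(\frac{2b^2}{d}+\frac{4b}{pd}\Big)^{-1/2},\qquad \theta_n=\Phi\Big(\frac{\ln b-m_n}{\rho_n}\Big),$$

where

$$m_n=\frac{2-d\ln(1+2/d)}{p},\qquad \rho_n=\frac{2}{\sqrt{p(d+2)}}.$$

Both $m_n$ and $\rho_n^2$ are within absolute constant factors of $1/(pd)$. The parameter $\nu_n$ measures how well the batch size can be read. The parameter $\theta_n$ is, asymptotically, the fraction of the nominal variance present in a typical batch.

Assume that $\nu_n\to\nu\in[0,\infty]$ and $\theta_n\to\theta\in[0,1]$. Every sequence has such a subsequence. If $\nu>0$, then $pd\to\infty$ and so $\theta=1$.

Finally, put

$$\mu_\perp=\frac{2\mu\nu}{\sqrt{\mu^2+\nu^2}},\qquad \kappa=\frac{\nu^2-\mu^2}{\nu^2+\mu^2},$$

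and let $\mathcal W(\mu,\nu)$ be the pair of

$$\Big(i\mu_\perp+Z,\ \ \big(i\kappa+Z'/\sqrt{\mu^2+\nu^2}\big)\bmod 1\Big).$$

**Theorem 3.** *The supremum of $H_x(Q\|P)$ over all clipped gradients converges, for every $x>0$, to the curve of the following pair $(A,B)$.*

| Regime | Limiting pair |
|---|---|
| $\nu=0$ | $\mathcal G(\mu/\sqrt\theta)$ |
| $0<\nu\le\mu$ | $\mathcal G(\sqrt{\mu^2+\nu^2})$ |
| $\mu<\nu<\infty$ | $\mathcal W(\mu,\nu)$ |
| $\nu=\infty$ | $\mathcal G(2\mu)$ |

*In every regime, the limit is attained for all $x$ by*

$$\|g\|=\Delta,\qquad g_1=\dots=g_n=-\min\{1,\nu^2/\mu^2\}\,g. \tag{5}$$

*Proof.* See Appendix B3.

The circular coordinate arises because the batch size is an integer. For $0<\nu<\mu$, the other gradients in (5) lie strictly inside the clipping ball, and taking them equal to $-g$ underestimates the privacy loss.

### D. COMPOSITION

**Theorem 4.** *Let $(A,B)$ be the limiting pair of Theorem 3, and fix $\varepsilon\ge0$.*

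*(a) If $q$ and $T$ are fixed, then $\delta_T(\varepsilon)$ converges to the larger of the two divergences $H_{e^\varepsilon}$ between $A^{\otimes T}$ and $((1-q)A+qB)^{\otimes T}$.*

*(b) Suppose that $\theta>0$, $q\to0$, $Tq^2\to\tau^2\in(0,\infty)$, and $b\ge n^c$ for some $c>0$. Put $\chi=\mathbb E_A(dB/dA-1)^2$ and $M=\tau\sqrt\chi$. Then*

$$\delta_T(\varepsilon)\to\Phi\Big(\frac M2-\frac\varepsilon M\Big)-e^\varepsilon\Phi\Big(-\frac M2-\frac\varepsilon M\Big).$$

*Proof.* See Appendix B4.

For $\mathcal G(m)$ we have $\chi=e^{m^2}-1$. For $\mathcal W(\mu,\nu)$,

$$\chi=e^{\mu_\perp^2}\int_0^1\frac{\vartheta(y-\kappa)^2}{\vartheta(y)}\,dy-1, \tag{6}$$

where $\vartheta(y)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/(\mu^2+\nu^2)}\cos(2\pi jy)$ is the wrapped normal density.

## V. ANALYSIS OF THE OPTIMAL SHAPE

**Theorem 5.** *Every limiting pair dominates $\mathcal G(\mu)$, and the curves coincide exactly when $\nu=0$ and $\theta=1$. GM attains this optimum if and only if $d=o(b^2)$. The choice $p=2/d$ attains it for every sequence of dimensions. If $d/b^2\to\infty$, the limit is*

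1. *$\mathcal G(2\mu)$ when $pd/b\to\infty$, which includes every fixed $p$;*
2. *$\mathcal G(\mu)$ when $pd/b\to0$ and $\liminf pd\ln b>2$;*
3. *$\mathcal G(\infty)$ when $\limsup pd\ln b<2$.*

*Proof.* See Appendix B5.

Thus, for $d\gg b^2$, Gaussian shares of total variance $4\sigma^2$ have the same limiting privacy as pEM shares with $p=2/d$ and total variance $\sigma^2$. The role of dimension is the reverse of that for a single noise vector. In low dimension summation erases the shape, while in high dimension the shape decides whether the batch size stays hidden.

## VI. PERFORMANCE EVALUATION

By Theorem 4(b), the number of iterations allowed by a privacy budget is asymptotically proportional to $1/\chi$. Table 1 evaluates $\chi$ at $\mu=1$, $b=1000$ and $\nu=\nu_n$. In every entry $\theta_n>0.9999$. These are values of the limiting formulas, not experiments or certified finite-size guarantees.

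**TABLE 1.** Values of $\chi$. Central Gaussian noise gives 1.72.

| Shape | $d=10^4$ | $d=10^6$ | $d=6\cdot10^6$ | $d\to\infty$ |
|---|---|---|---|---|
| $p=2$ | 1.73 | 3.48 | 19.1 | 53.6 |
| $p=1$ | 1.73 | 3.48 | 19.1 | 53.6 |
| $p=2/d$ | 1.72 | 1.72 | 1.72 | 1.72 |

Tuning $p$ within $[1,2]$ has almost no effect. Moving to $p=2/d$ allows up to $(e^4-1)/(e-1)\approx31$ times as many iterations.

The column $d=6\cdot10^6$ shows the need for Theorem 2. There $\nu^2\approx3$, and revealing either $N$ or $K$ to the adversary gives only the bound $\chi\approx53.6$.

## VII. CONCLUSION

At a fixed noise level, the large-batch privacy of per-example pEM is determined by two parameters. One describes the leakage of the batch size, and the other describes the variance lost to rare large shares. GM loses a factor of four in variance when $d\gg b^2$, and pEM with $p=2/d$ recovers it without coordination among the participants. Theorems 3–5 are limit statements without explicit rates. Such rates, the range $p>2$ and replacement adjacency are not treated here.

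## APPENDIX. PROOFS OF THE THEORETICAL RESULTS

### A. THREE LEMMAS

Let $J=\{k\in\mathbb Z:|k-b|\le b^{3/5}\}$ and $\pi_k=\Pr(N=k)$. By Chernoff's inequality, $N$ and $N+1$ belong to $J$ except with probability $e^{-\Omega(b^{1/5})}$. Moreover,

$$\frac{\pi_{k-1}}{\pi_k}=\frac{k(1-q)}{(n-k+1)q}\to1$$

uniformly on $J$. Hence $\mathrm{TV}(N,N+j)\to0$ for each fixed integer $j$. Lemmas 2 and 3 are proved for arbitrary sequences $k\in J$, so they hold uniformly on $J$.

Let $G_y$ be a gamma variable of shape $y$ and scale one, and put $\zeta_y=\sqrt y\ln(G_y/y)$. We use three elementary facts.

- **(F1)** As $y\to\infty$, $\zeta_y\to\mathcal N(0,1)$ in TV, by Stirling's formula and Scheffé's lemma.
- **(F2)** If $Y_n$ converges in TV to a nondegenerate normal law and $\eta_n\to0$, then $(e^{\eta_nY_n}-1)/\eta_n$ has the same TV limit. To see this, replace $Y_n$ by its limit and apply Scheffé's lemma.
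- **(F3)** For $|y|\le1$, $\mathrm{TV}(\mathcal N(0,I_r),\mathcal N(0,e^yI_r))=O(\sqrt r\,|y|)$, by Pinsker's inequality.

**Lemma 1.** *For $0<p\le2$, a share has the form $\sigma\sqrt{V/b}\,Z$ with $\mathbb EV=1$, and*

$$\frac4{p(d+4)}\le\ln\big[(1+\operatorname{Var}V)(1+2/d)\big]\le\frac4{pd}+\frac4{d^2}. \tag{7}$$

*If $p<2$, put $\gamma=2/p-1$, $a=1+\gamma d/2$ and $\eta=\gamma/\sqrt{ka}$. Then*

$$W_k=Ue^{\eta\zeta_{ka}}, \tag{8}$$

*where $U>0$ is independent of $\zeta_{ka}$.*

*Proof.* For $p=2$ take $V=1$. Otherwise $e^{-\|x\|^p}=\mathbb Ee^{-\Sigma\|x\|^2}$ for a positive $(p/2)$-stable variable $\Sigma$. Up to scale, pEM is therefore a mixture of the laws $\mathcal N(0,I/(2\Sigma))$, with the law of $\Sigma$ reweighted by $\Sigma^{-d/2}$.

Kanter's representation [18] states that $1/\Sigma$ has the law of $G_1^\gamma\Lambda$, with $\Lambda>0$ independent of $G_1$. As in [19], the reweighting preserves independence and turns $G_1$ into $G_a$. Thus $V=G_a^\gamma\Lambda'$ with independent factors. A sum of independent gamma variables of equal scale is independent of their proportions. Factoring the $\gamma$-th power of this sum out of $W_k$ gives (8).

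Since $\|X\|^p/\beta$ has the law of $G_{d/p}$,

$$(1+\operatorname{Var}V)(1+2/d)=\frac{\mathbb E\|X\|^4}{(\mathbb E\|X\|^2)^2}=\frac{\Gamma((d+4)/p)\Gamma(d/p)}{\Gamma((d+2)/p)^2}.$$

The logarithm equals $(2/p)^2\psi'(y)$ for some $y\in[d/p,(d+4)/p]$, where $\psi=\Gamma'/\Gamma$. The bounds $1/y\le\psi'(y)\le1/y+1/y^2$ give (7). ∎

**Lemma 2.** *For $k\in J$, $W_k/b\to\theta$ in probability. If $\theta>0$, then $\Pr(W_k<\theta b/2)\le e^{-\Omega(\ln^2b)}$.*

*Proof.* Let $\tilde V$ have the size-biased law, so that $\Pr(\tilde V\le y)=\mathbb E[V;V\le y]$. Size-biasing the identity $\|X\|^2/\mathbb E\|X\|^2=V\chi_d^2/d$ gives

$$\tilde V\,\frac{\chi^2_{d+2}}d\ \overset{\rm law}=\ G_{(d+2)/p}^{2/p}\,\frac{\Gamma(d/p)}{\Gamma((d+2)/p)}.$$

By Stirling's formula,

$$\ln\tilde V=m_n+\rho_n\zeta_{(d+2)/p}+O_P(1).$$

We claim that $\Pr(\tilde V\le y_n)\to\theta$ whenever $|\ln(y_n/b)|\le2\ln\ln b$. On a subsequence with $\rho_n\le(\ln b)^{1/4}$, we have $m_n=O(\sqrt{\ln b})$ and the variables $\zeta_{(d+2)/p}$ are tight. Both the probability and $\theta_n$ then tend to one. On a subsequence with $\rho_n>(\ln b)^{1/4}$, we have $p\to0$ and $\ln\ln b=o(\rho_n)$, so (F1) proves the claim.

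Split the summands of $W_k$ at the levels $b/\ln^2b$ and $b\ln^2b$. The small summands have total mean $(\theta+o(1))b$ and total variance $O(b^2/\ln^2b)$. The middle ones have total mean $o(b)$. By Markov's inequality, a large one occurs with probability $O(1/\ln^2b)$. This proves the convergence. Chernoff's inequality for the small summands gives the tail bound. ∎

**Lemma 3.** *Let $k\in J$ and $R_k=W_k\chi_r^2/r$, with independent factors.*

1. *If $0<\nu<\infty$ and $r/d\to1$, then $\operatorname{Var}W_k=O(1)$ and $R_k-k\to\mathcal N(0,\nu^{-2})$ in TV.*
2. *If $\nu=\infty$ and $r/d\to1$, then $R_k-k\to0$ in probability.*
3. *If $\nu=0$, $\theta>0$ and $1\le r\le d$, then $\mathrm{TV}(R_k,R_{k+1})\to0$.*

*Proof of 1 and 2.* Pass to a subsequence on which $4b/(pd)\to\omega_1^2$ and $2b^2/d\to\omega_2^2$. Then $\omega_1^2+\omega_2^2=\nu^{-2}$ and $b/d\to0$. By (7), $\operatorname{Var}W_k\to\omega_1^2$. By (F1), $k\ln(\chi_r^2/r)$ converges weakly to $\mathcal N(0,\omega_2^2)$, and in TV if $\omega_2>0$.

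If $\omega_1=0$, then $k\ln(W_k/k)\to0$ in probability. In particular, part 2 follows.

If $\omega_1>0$, then $p\to0$, so $\eta\sim2/\sqrt{kpd}$ and $k\eta\to\omega_1$. Using (8), write $W_k/k=\Xi U'$, where

$$\Xi=e^{\eta\zeta_{ka}}/\mathbb Ee^{\eta\zeta_{ka}}$$

and $U'$ is independent with mean one. The gamma moment formula gives

$$\ln\mathbb Ee^{\eta\zeta_{ka}}=\int_0^\gamma[\psi(ka+y)-\ln(ka)]\,dy=O(\eta^2).$$

It also gives $\ln(1+\operatorname{Var}\Xi)=\gamma^2\psi'(y)\sim\eta^2$ for some $y\in[ka,ka+2\gamma]$. Hence $k\ln\Xi\to\mathcal N(0,\omega_1^2)$ in TV, and

$$k^2\operatorname{Var}U'\le\operatorname{Var}W_k-k^2\operatorname{Var}\Xi\to0.$$

In part 1, therefore, $k\ln(R_k/k)$ is a sum of independent terms with centered normal weak limits, possibly degenerate. At least one term converges in TV to a nondegenerate limit. Convolution with a nondegenerate normal law turns weak convergence into TV convergence, so the sum converges in TV to $\mathcal N(0,\nu^{-2})$. Apply (F2) with $\eta_n=1/k$.

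*Proof of 3.* By passing to subsequences, it suffices to treat two cases.

If $d=o(b^2)$, condition on the variables $V_j$. Lemma 2 gives $\ln(W_{k+1}/W_k)=O_P(1/b)$, and (F3) gives the result.

Otherwise we may assume $d=\Omega(b^2)$, and then $b/(pd)\to\infty$. It follows that $p\to0$, $\eta\sim2/\sqrt{kpd}$ and $b\eta\to\infty$. Since $\theta>0$ forces $1/(pd)=O(\ln b)$, we also have $\eta\to0$. By (8), (F1) and (F2),

$$W_k=U(1+\eta Y),\qquad W_{k+1}=U\Big(1+\eta\Big(Y+\frac{V_{k+1}}{U\eta}\Big)\Big),$$

where $Y\to\mathcal N(0,1)$ in TV and $Y$ is independent of $(U,V_{k+1})$. Lemma 2 gives $U/b\to\theta$, so the shift of $Y$ tends to zero in probability. Conditioning on $(U,V_{k+1})$ proves $\mathrm{TV}(W_k,W_{k+1})\to0$, which suffices. ∎

### B. PROOFS OF THEOREMS

#### 1) Proof of Theorem 1

Condition on the ordering. Given $K=k\in\{1,\dots,n\}$ and $W_K=w$, the two laws in (1) are Gaussian with covariance $\sigma^2(w/b)I$. Their means differ by $v=g-u_k$, and $\|v\|\le2\Delta$. Map an observation $(k,w,y)$ from (2) to

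$$s_k+\frac{y}{2\mu}v+\mathcal N\Big(0,\frac wb\Big(\sigma^2I-\frac{vv^\top}{4\mu^2}\Big)\Big).$$

The covariance is positive semidefinite, and the map reproduces both conditional laws. The values $k=0$ and $k=n+1$ each occur under only one hypothesis, whose conditional law can be sampled directly. This proves domination.

As $d\to\infty$, (7) gives $W_K\to K$ in probability, so the curve of (2) has the stated limit. For the lower bound, take $g_j=-g$ with $\|g\|=\Delta$. Let $S^\perp$ be the part of $S_i$ orthogonal to $g$, and round

$$\frac{b\|S^\perp\|^2}{\sigma^2(d-1)}=W_K\frac{\chi^2_{d-1}}{d-1}$$

to the nearest integer $\hat K$. With probability tending to one, $\hat K=K$ and

$$\frac{\langle S_i,g\rangle}{\Delta\sigma}+\mu\hat K=2i\mu+\sqrt{W_K/b}\,Z. \tag{9}$$

These two statistics converge jointly in TV to the stated pair. ∎

#### 2) Proof of Theorem 2

*Interpolation.* For $t\in[0,1]$, define centers in $\mathbb R\times\mathbb R^d\times\mathbb R$ by

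$$c_{k,i}=\Big(\sqrt t\,\mu(i-k),\ \sqrt{1-t}\,(v_1+\dots+v_k+iv),\ \nu(k+i)\Big).$$

Let $h_i$ be the density of $c_{N,i}+Z$. Apart from coordinates of pure noise, $(h_0,h_1)$ is (3) at $t=0$ and (4) at $t=1$.

Put $L=h_1/h_0$ and $F(t)=\int h_0f(L)$, where $f$ is smooth and convex and $f''$ has compact support in $(0,\infty)$. Such functions approximate $y\mapsto(y-x)_+$ uniformly, and $F$ is continuous. It therefore suffices to prove $F'\ge0$ on $(0,1)$.

Let $\bar c_i(y)$ be the posterior mean of $c_{N,i}$ given the observation $y$ under hypothesis $i$. Set

$$\Omega=\operatorname{diag}\Big(\frac1{2t},\ -\frac{I_d}{2(1-t)},\ 0\Big).$$

Since $\partial_tc_{k,i}=\Omega c_{k,i}$, differentiation gives

$$\partial_th_i=-\operatorname{div}(h_i\Omega\bar c_i),\qquad \nabla L=L(\bar c_1-\bar c_0).$$

The functions $f'(L)$, $f(L)-Lf'(L)$ and $\bar c_i$ are bounded, and the densities have Gaussian tails. Integration by parts yields

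$$\begin{aligned}F'(t)&=\int\big(f(L)-Lf'(L)\big)\partial_th_0+f'(L)\,\partial_th_1\\&=\int h_1Lf''(L)\,(\bar c_1-\bar c_0)^\top\Omega(\bar c_1-\bar c_0).\end{aligned} \tag{10}$$

*The sign.* Define

$$\alpha_k=\Pr\nolimits_0(N\ge k\mid y)-\Pr\nolimits_1(N\ge k\mid y).$$

The quadratic form in (10) equals

$$\frac12\Big[\mu^2\Big(1+\sum_{k=1}^n\alpha_k\Big)^2-\Big\|v-\sum_{k=1}^n\alpha_kv_k\Big\|^2\Big]. \tag{11}$$

The vector $w=c_{k,1}-c_{k,0}$ does not depend on $k$. As a function of $k$, the ratio of the posterior under hypothesis 0 to that under hypothesis 1 is proportional to $\exp\langle c_{k,0},w\rangle$. This ratio is nondecreasing, because

$$\langle c_{k,0}-c_{k-1,0},w\rangle=-t\mu^2+(1-t)\langle v_k,v\rangle+\nu^2\ge\nu^2-\mu^2\ge0.$$

The first posterior is thus stochastically larger, so every $\alpha_k\ge0$. The triangle inequality now shows that (11) is nonnegative. This proves domination.

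*Sharpness.* We record two facts, valid for all $\nu>0$, that are also needed for Theorem 3.

**(I)** *The pair (3) is dominated by $\mathcal G(\sqrt{\mu^2+\nu^2})$. If $\nu\le\mu$, equality of curves holds for $\|v\|=\mu$ and $v_k=-(\nu^2/\mu^2)v$.*

Indeed, (3) is obtained from $i(v,\nu)+(Z,Z')$ by adding an independent vector whose law does not depend on $i$. For the stated choice, that vector is orthogonal to $(v,\nu)$, and projection onto $(v,\nu)$ removes it.

**(II)** *For binomial $N$ and $b\to\infty$, the curve of (4) converges to that of $\mathcal W(\mu,\nu)$.*

Take inner products of (4) with $(\nu,\mu)/\sqrt{\mu^2+\nu^2}$ and $(-\mu,\nu)/(\mu^2+\nu^2)$. This invertible change of coordinates gives

$$\Big(i\mu_\perp+Z,\ \ N+i\kappa+Z'/\sqrt{\mu^2+\nu^2}\Big)$$

with new independent normals. Given these normals, the integer part of the second coordinate is a fixed translate of $N$. Since $\mathrm{TV}(N,N+j)\to0$ for each $j$, it can be replaced by an independent copy of $N$ at TV cost $o(1)$. What remains is $\mathcal W(\mu,\nu)$.

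Now let $\nu<\mu$, so that $\kappa\ne0$. Without reduction modulo one, the pair defining $\mathcal W(\mu,\nu)$ is equivalent to $\mathcal G(\sqrt{\mu^2+\nu^2})$. Its likelihood ratio is not periodic in the second coordinate, so the reduction strictly decreases relative entropy. The two curves therefore differ at some $x$. By (I) and (II), domination by (4) fails for large $b$. ∎

#### 3) Proof of Theorem 3

The ordering is independent of $i$, so we may reveal it when proving upper bounds. All errors below are uniform in the gradients.

**Case 1: $\nu=0$.** If $\theta=0$, take $g_j=0$ and $\|g\|=\Delta$. Lemma 2 gives $\langle S_i,g\rangle/\Delta^2\to i$ in probability, so the limit is $\mathcal G(\infty)$.

If $\theta>0$, also reveal $N=k$ and subtract $s_k$. Given the variables $V_j$, the coordinate along $g$ and the orthogonal part are independent. By Lemma 2, the former can be replaced by an independent $\mathcal N(i\|g\|,\theta\sigma^2)$ variable at TV cost $o(1)$.

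The orthogonal part, which is absent if $d=1$, has uniform direction and squared norm $\sigma^2rR_{k+i}/b$ with $r=d-1$. By Lemma 3(3), its two laws differ by $o(1)$ in TV. This gives the upper bound $\mathcal G(\mu/\sqrt\theta)$. For $g_j=0$ and $\|g\|=\Delta$, the coordinate along $g$ attains it.

**Case 2: $\nu=\infty$.** In (2), we have $\mathrm{TV}(N,N+1)\to0$ and $W_K/b\to1$. Theorem 1 therefore gives the upper bound $\mathcal G(2\mu)$. Lemma 3(2) gives $\Pr(\hat K=K)\to1$, so (9) gives the matching lower bound.

**Case 3: $0<\nu<\infty$.** Here $d=\Omega(b^2)$. Choose a subspace $E$ of dimension $\ell=|J|+1=O(b^{3/5})$ containing $g$ and all $u_k$ with $k\in J$. Let $k_0=\min J$, and restrict to the event $N,N+1\in J$. The component of $S_i-s_{k_0}$ in $E$ is

$$s_N-s_{k_0}+ig+\sigma\sqrt{W_K/b}\,Z_E.$$

The component in $E^\perp$ has uniform direction and squared norm $\sigma^2rR_K/b$, where $r=d-\ell$.

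Condition on $N$ and the variables $V_j$. Since $\operatorname{Var}W_k=O(1)$,

$$\sqrt\ell\,|\ln(W_K/b)|=O_P(b^{3/10}b^{-2/5})=o_P(1).$$

By (F3), we may replace the noise in $E$ by an independent $\sigma Z_E$. By Lemma 3(1), we may then replace $R_K$ by $K+Z'/\nu$. Each replacement costs $o(1)$ in TV.

Thus $(P,Q)$ is within $o(1)$ of a post-processing of (3), with $v_k=u_k/\sigma$ and $v=g/\sigma$. For $\nu\le\mu$, fact (I) gives the upper bound. For $\nu>\mu$, Theorem 2 and fact (II) give it.

For the gradients (5), all partial sums lie on the line through $g$. The coordinate along $g$ and $R_K$ are then both functions of $S_i$. The same replacements show that the pair (3) for these gradients is within $o(1)$ of a post-processing of $(P,Q)$. Facts (I) and (II) give the matching lower bounds. ∎

#### 4) Proof of Theorem 4

Let $(A_n,B_n)$ be either the pair whose curve is the supremum over gradients, or the pair generated by (5). The first bounds every adaptive run from above. The second is realized independently at each iteration by linear losses. Both curves converge to that of $(A,B)$, so it suffices to prove the stated limits for the products of either sequence.

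Let $L_n$ be the density of the absolutely continuous part of $B_n$ with respect to $A_n$. As for any pair,

$$H_x(B_n\|A_n)=1-\mathbb E_{A_n}\min(L_n,x),\qquad H_x(A_n\|B_n)=\mathbb E_{A_n}(1-xL_n)_+. \tag{12}$$

The concave function $x\mapsto\mathbb E\min(L_n,x)$ has right derivative $\Pr(L_n>x)$. Convergence of the curves therefore implies that $L_n$ under $A_n$ converges weakly to the corresponding ratio $L$ under $A$.

After sampling and composition, the ratio is $\prod_{t=1}^T(1-q+qL_{n,t})$, with independent factors. The integrands in (12) are bounded and continuous. This proves (a).

For (b), consider (2) on the event $\{K\in J,\ W_K\ge\theta b/2\}$. By Lemma 2 and $b\ge n^c$, the complement has probability $o(q^2)$ under both hypotheses. On the event, the likelihood ratio is $\pi_{K-1}/\pi_K=1+o(1)$ times a Gaussian ratio whose squared standardized shift is at most $8\mu^2/\theta$. Its third moment on this event is bounded. Theorem 1 gives, uniformly in $x\ge1$,

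$$H_x(B_n\|A_n)\le Cx^{-2}+o(q^2). \tag{13}$$

Put $x_n=q^{-3/4}$. Let $\mathcal E$ be the union of $\{L_n>2x_n\}$ and an $A_n$-null set carrying the singular part of $B_n$. Then

$$B_n(\mathcal E)\le2H_{x_n}(B_n\|A_n)=O(q^{3/2}),\qquad A_n(\mathcal E)\le\frac{B_n(\mathcal E)}{2x_n}=O(q^{9/4}).$$

Under $A_n^{\otimes T}$, no observation falls in $\mathcal E$ with probability tending to one.

Set $Y=(L_n-1)\mathbf 1_{\mathcal E^c}$. Under $A_n$, we have $\mathbb EY=O(q^{3/2})$ and $q|Y|\le2q^{1/4}$. For fixed $y\ge1$, (13) gives

$$\mathbb E\big(\min(L_n,2x_n)-y\big)_+^2\le2\int_y^{2x_n}H_x(B_n\|A_n)\,dx\le\frac{2C}y+o(1).$$

Hence $Y^2$ is uniformly integrable and $\mathbb EY^2\to\chi$. Lindeberg's theorem and the weak law of large numbers yield

$$\sum_{t=1}^T\ln(1+qY_t)=q\sum_tY_t-\frac{1+o(1)}2\,q^2\sum_tY_t^2\ \Rightarrow\ \mathcal N(-M^2/2,M^2).$$

This is the law of the log-likelihood ratio of $\mathcal G(M)$ under its first member. Applying (12) to the product pair proves (b). ∎

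#### 5) Proof of Theorem 5

Each pair in Theorem 3 contains a Gaussian shift of size at least $\mu$. In the third regime this holds because $\mu_\perp>\sqrt2\,\mu$. The size exceeds $\mu$ unless $\nu=0$ and $\theta=1$.

For $p=2$, we have $\theta_n\to1$, and $\nu_n\to0$ exactly when $d=o(b^2)$. For $p=2/d$, the quantities $m_n$ and $\rho_n$ are bounded and $\nu_n^{-2}\ge2b$. Hence $\theta=1$ and $\nu=0$.

Finally, suppose $d/b^2\to\infty$. Then $\nu=\infty$ if $pd/b\to\infty$, and $\nu=0$ if $pd/b\to0$. Also $m_n\sim2/(pd)$ and $\rho_n^2\sim2m_n$. Therefore $(\ln b-m_n)/\rho_n$ tends to $+\infty$ if $\liminf pd\ln b>2$, and to $-\infty$ if $\limsup pd\ln b<2$. Theorem 3 gives the three stated limits. ∎
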